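# A short convergence proof for approximate projection methods for monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the iterative Tikhonov method with approximate projections of Iusem, Jofré and Thompson, who proved that it converges almost surely to the least-norm solution of a monotone stochastic variational inequality. Their proof follows the moving solution of the regularized problem. We give a short proof which compares the iterates with two fixed points: the least-norm solution and the solution of a single regularized problem. The two comparisons add up to a sum of squares. The only outside results used are the convergence of $L^2$-bounded martingales and the solvability of strongly monotone variational inequalities. Several of the original hypotheses turn out to be unnecessary, including the slow variation of the regularization parameters. The same basic inequality gives the authors' other convergence theorem, on weakly sharp problems, with convergence of the whole sequence.

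**Key words:** Stochastic variational inequalities, Tikhonov regularization, random projections, stochastic approximation

**Mathematics Subject Classification:** 90C15, 90C33.

## 1 Introduction

Let $X\subset\mathbb R^n$ be closed and convex and let $T:\mathbb R^n\to\mathbb R^n$. A point $x^*\in X$ solves the variational inequality $\mathrm{VI}(T,X)$ if
$$\langle T(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.\tag{1}$$
We write $X^*$ for the solution set. Throughout, $T$ is *monotone*: $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y$.

In the stochastic problem, $T(x)=\mathbb E[F(v,x)]$ for a random variable $v$, and only samples $F(v^k,x)$ are available. If $X$ is an intersection of simple sets, one may sample the constraints too, projecting onto just one of them at each step. Iusem, Jofré and Thompson [10] proved two convergence theorems for such methods. The more general and more difficult one, [10, Theorem 6], treats plainly monotone operators by regularization, and is our main subject. The other, [10, Theorem 4], treats weakly sharp problems without regularization.

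### 1.1 Deterministic regularization methods

For $\lambda>0$ and continuous $T$, the problem $\mathrm{VI}(T+\lambda I,X)$ has a unique solution $z_\lambda$. If $X^*\neq\emptyset$, this point tends to the least-norm solution as $\lambda\to0$ (Browder [4]). Iterative regularization (see Bakushinskii [1]) takes one projection step for $T+\epsilon_kI$ at iteration $k$, with $\epsilon_k\to0$. The classical analysis shows that the iterates approach $z_{\epsilon_k}$ faster than this point moves. It needs an estimate of $\|z_{\epsilon_k}-z_{\epsilon_{k-1}}\|$ and slowly varying parameters.

In continuous time, Cominetti, Peypouquet and Sorin [6] showed that bounded variation of the parameter can replace slow variation. A proof through the decay of the residual is given by Boţ and Nguyen [3].

### 1.2 Stochastic approximation methods

Koshal, Nedić and Shanbhag [13] extended the classical analysis to stochastic problems on a Cartesian product, where each block has its own parameters. The Tikhonov path also underlies later work such as [18]. Random constraint projections were studied by Nedić [14] for optimization, and by Wang and Bertsekas [19] for strongly monotone operators. The paper [10] combines these two lines of work, at the cost of an additional coordination condition on the stepsizes. Its journal version [11] allows more general feasibility steps and retains that condition.

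Another approach analyzes a noiseless trajectory first, and then bounds its distance to the noisy one. Garrido, Pérez-Aros and Staudigl [9] use it for stochastic differential inclusions. Kim and Alacaoglu [12] use it to obtain rates for the expected residual when projections are exact.

### 1.3 Our approach

Let $x^*$ be the least-norm solution. We fix $\lambda>0$ and study
$$V_k=1+\|x^k-x^*\|^2+\frac{\epsilon_k}{\lambda}\,\|x^k-z_\lambda\|^2.\tag{2}$$
The weight $\epsilon_k/\lambda$ gives the leading terms in the increments of the two squares the same coefficient. These terms then combine through the identity
$$2\langle x,x-x^*\rangle-2\langle z,x-z\rangle=\|x-x^*\|^2+\|x-z\|^2-\big(\|x^*\|^2-\|z\|^2\big).\tag{3}$$
This yields $\limsup_k\|x^k-x^*\|^2\le\|x^*\|^2-\|z_\lambda\|^2$, and we finish by letting $\lambda\to0$.

The proof has no moving target, no sensitivity estimate for the Tikhonov path, and no strong monotonicity estimate for the blockwise scaled operator (compare [10, Lemmas 4 and 5]). It also needs no residual estimate, no noiseless trajectory, and no preliminary proof of boundedness or asymptotic feasibility.

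Several ingredients are borrowed. Fixing a point of the regularization path, and letting $k\to\infty$ before $\lambda\to0$, is familiar from the theory of Halpern's iteration (see Shioji and Takahashi [17]). Paying for infeasibility with the gain from the projection comes from [14, 19, 10], and the link between projections and exact distance penalties appears in Bertsekas [2]. The contribution of this paper is the use of (2) and (3), which we have not seen elsewhere.

Section 2 proves [10, Theorem 6] and Section 3 proves [10, Theorem 4], both under weaker hypotheses. We do not discuss the iteration estimate for compact sets in [10, Theorem 5].

### 1.4 Some preliminaries and notation

For a nonempty closed convex set $C$, let $\Pi_C$ be the projection onto $C$ and $\mathrm d(\cdot,C)$ the distance to $C$. We abbreviate $\Pi=\Pi_X$ and $\mathrm d(x)=\mathrm d(x,X)$. We use the standard inequality
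$$\|\Pi_C(y)-z\|^2\le\|y-z\|^2-\|y-\Pi_C(y)\|^2\qquad(y\in\mathbb R^n,\ z\in C),\tag{4}$$
and the following consequence of the Cauchy–Schwarz inequality:
$$\langle u,x-z\rangle+\|u\|\,\mathrm d(x)\ge\langle u,\Pi(x)-z\rangle\qquad(u,x,z\in\mathbb R^n).\tag{5}$$

A variational inequality with a continuous, strongly monotone operator on a nonempty closed convex set has a unique solution [8, Theorem 2.3.3]. This gives the existence of $z_\lambda$, which is the only fact about $z_\lambda$ that we take for granted.

Given a filtration $\{\mathcal F_k\}$, we write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. The expression $\mathbb E_k\xi$ is defined whenever $\mathbb E_k|\xi|<\infty$ almost surely (a.s.). The symbols $O(a_k)$ and $o(a_k)$ stand for $\tau_ka_k$, where $\{\tau_k\}$ is a *deterministic* sequence which is bounded or tends to zero, respectively.

We call a random sequence $\{\zeta_k\}$ *negligible* if $\zeta_k=\mu_k+\beta_k$, where $\mu_k,\beta_k$ are $\mathcal F_{k+1}$-measurable and
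$$\mathbb E_k\mu_k=0,\qquad\sum_k\mathbb E\mu_k^2<\infty,\qquad\sum_k\mathbb E|\beta_k|<\infty.$$
In this case $\sum_k\zeta_k$ converges a.s., because an $L^2$-bounded martingale converges a.s. [20, Section 12.1]. Sums of negligible sequences are negligible. So is $\{u_k\zeta_k\}$, if each $u_k$ is $\mathcal F_k$-measurable and the $|u_k|$ are bounded by one constant.

The next lemma is a variant of a standard fact on numerical recursions (see [15, Chapter 2]). The rescaling in its proof is in the spirit of Robbins and Siegmund [16].

**Lemma 1.** *Let $V_k>0$, $a_k>0$, $\zeta_k$ and $b$ be real numbers such that $a_k\to0$, $\sum_ka_k=\infty$ and $\sum_k\zeta_k$ converges. If*
$$V_{k+1}\le\big(1-a_k+o(a_k)+\zeta_k\big)V_k+ba_k$$
*for all large $k$, then $\limsup_kV_k\le b$.*

*Proof.* Put $R_k=\sum_{j\ge k}\zeta_j$, $W_k=e^{R_k}V_k$ and $q_k=e^{-a_k+o(a_k)}$, with the same $o(a_k)$ as in the hypothesis. Since $1+t\le e^t$, for large $k$ we have
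$$W_{k+1}\le q_kW_k+ba_ke^{R_{k+1}}.$$
Now $R_k\to0$ and $(1-q_k)/a_k\to1$. Hence, for any $b'>b$, we have $W_{k+1}-b'\le q_k(W_k-b')$ for large $k$. As $\prod_kq_k=0$, we get $\limsup_kV_k=\limsup_kW_k\le b'$. □

## 2 The iterative Tikhonov method with approximate projections

Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$ and $X=X^1\times\dots\times X^m$. Each $X^i=\bigcap_{j\in J_i}X^i_j$ is a finite intersection of closed convex subsets of $\mathbb R^{n_i}$. A subscript $i$ on a vector denotes its $i$-th block.

### 2.1 Statement of the algorithm

**Algorithm 1** ([10, Algorithm 2]).

1. **Initialization:** Take a possibly random $x^0\in\mathbb R^n$, deterministic parameters $\alpha_{k,i}>0$ and $\epsilon_{k,i}\ge0$, operator samples $v^k$, and random indices $\omega_{k,i}\in J_i$.

2. **Iterative step:** Put $Y_k=X^1_{\omega_{k,1}}\times\dots\times X^m_{\omega_{k,m}}$ and compute
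$$s^k_i=\alpha_{k,i}\big(F_i(v^k,x^k)+\epsilon_{k,i}x^k_i\big)\quad(1\le i\le m),\qquad x^{k+1}=\Pi_{Y_k}(x^k-s^k).\tag{6}$$

Note that $X\subset Y_k$. In [10, Algorithm 2] the $\epsilon_{k,i}$ are positive; we allow zero for use in Section 3. We set
$$\alpha_k=\min_i\alpha_{k,i},\qquad\epsilon_k=\min_i\epsilon_{k,i},\qquad a_k=\alpha_k\epsilon_k,\qquad N_k=1+\|x^k\|^2.$$

### 2.2 Discussion of the assumptions

Let $\mathcal F_k$ be generated by $x^0$ and by the samples and indices of iterations $0,\dots,k-1$.

**Assumption 1.** *$T$ is monotone and continuous, and $X^*\ne\emptyset$.*

**Assumption 2.** *There is a constant $K$ such that, a.s. for all $k$,*
$$\mathbb E_kF(v^k,x^k)=T(x^k),\qquad\mathbb E_k\|F(v^k,x^k)\|^2\le KN_k.$$

**Assumption 3.** *There is a constant $\kappa>0$ such that $\mathrm d(x^k)\le\kappa\,\mathbb E_k\mathrm d(x^k,Y_k)$ a.s. for all $k$.*

**Assumption 4.** *$\sum_k\alpha_k^2<\infty$, the sequence $\{\epsilon_k\}$ is nonincreasing with limit $0$, and for each $i$,*
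$$\alpha_{k,i}=\alpha_k+o(a_k),\qquad\epsilon_{k,i}=\epsilon_k+o(\epsilon_k).$$

To check that nothing is lost, we recall the hypotheses of [10, Theorem 6]. Write
$$\bar\alpha_k=\max_i\alpha_{k,i},\quad\bar\epsilon_k=\max_i\epsilon_{k,i},\quad\Delta_k=\bar\alpha_k-\alpha_k,\quad h_k=(\bar\epsilon_{k-1}-\epsilon_k)/\epsilon_k.$$

**(H1)** $T$ is monotone and $X^*\neq\emptyset$.

**(H2)** A.s., for all $k,x,y$, one has $\mathbb E_kF(v^k,x)=T(x)$ and $\mathbb E_k\|F(v^k,x)-F(v^k,y)\|^2\le L^2\|x-y\|^2$. Also, $\mathbb E_k\|F(v^k,x)\|^2\le B(x)^2$ for $x\in X$, with $B$ locally bounded. As in [10], these are conditions on the law of $v^k$ given $\mathcal F_k$, so $x^k$ may be substituted for $x$.

**(H3)** There are $p,\eta>0$ such that $\mathbb P(\omega_{k,i}=j\,|\,\mathcal F_k)\ge p$ a.s. for all $k,i,j$, and $\mathrm d^2(y,X^i)\le\eta\max_j\mathrm d^2(y,X^i_j)$ for all $i$ and $y\in\mathbb R^{n_i}$.

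**(H4)** Each $\{\epsilon_{k,i}\}_k$ is positive and decreases to $0$, and
$$\sum_ka_k=\infty,\qquad a_k\to0,\qquad\sum_k\bar\alpha_k^2<\infty,\qquad\frac{\Delta_k}{a_k}\to0,\tag{7}$$
$$\frac{\bar\alpha_k^2}{a_k}\to0,\qquad\sum_k\frac{\Delta_k^2}{a_k}<\infty,\qquad\sum_kh_k^2\Big(1+\frac1{a_k}\Big)<\infty,\qquad\frac{h_k^2}{a_k}\Big(1+\frac1{a_k}\Big)\to0.\tag{8}$$

Under (H1)–(H4), the theorem of [10] makes two assertions:

(i) If $\limsup_k\bar\epsilon_k/\epsilon_k<\infty$, then a.s. $\{x^k\}$ is bounded and its cluster points lie in $X^*$.

(ii) If $\limsup_k\bar\epsilon_k/\epsilon_k\le1$, then $\{x^k\}$ converges a.s. to the least-norm solution.

**Proposition 1.** *Hypotheses (H1)–(H3) imply Assumptions 1–3, and (H4) implies Assumption 4.*

*Proof.* By (H2) and Jensen's inequality, $T$ is $L$-Lipschitz, so Assumption 1 holds. Fixing one $\bar x\in X^*$, we obtain Assumption 2 from
$$\mathbb E_k\|F(v^k,x^k)\|^2\le2L^2\|x^k-\bar x\|^2+2B(\bar x)^2.$$

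By (H3), $\mathbb E_k\mathrm d(x^k,Y_k)\ge p\,\mathrm d(x^k_i,X^i_j)$ for all $i,j$, while $\mathrm d^2(x^k)\le m\eta\max_{i,j}\mathrm d^2(x^k_i,X^i_j)$. So Assumption 3 holds with $\kappa=\sqrt{m\eta}/p$.

Under (H4), $\{\epsilon_k\}$ decreases to $0$ and (7) gives the conditions on the stepsizes. Finally, $0\le\bar\epsilon_k/\epsilon_k-1\le h_k$, and $h_k\to0$ by the third condition in (8). □

In particular, (H4) already forces $\bar\epsilon_k/\epsilon_k\to1$. This is the only consequence of (8) that we keep.

### 2.3 Preliminary results

The next lemma says that, up to harmless errors, the random projection acts as a penalty $c\,\mathrm d(\cdot)$ with any weight $c$ we wish.

**Lemma 2.** *Let Assumptions 1–4 hold. For each $z\in X$ and $c\ge0$ there is a negligible sequence $\{\zeta_k\}$ such that, a.s. for all $k$,*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\alpha_k\Big[\langle T(z)+\epsilon_kx^k,x^k-z\rangle+c\,\mathrm d(x^k)\Big]+\big(\zeta_k+o(a_k)\big)N_k.\tag{9}$$

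*Proof.* Put $r_k=\mathrm d(x^k,Y_k)$ and $t_k=\|x^{k+1}-x^k\|$. Since $x^{k+1}$ and $z$ lie in $Y_k$, we have $r_k\le t_k$ and $r_k\le\|x^k-z\|$. Define
$$\xi_k=\langle s^k,x^k-z\rangle+c\kappa\alpha_kr_k,\qquad g_k=\|s^k\|+c\kappa\alpha_k.$$
Apply (4) with $C=Y_k$ and $y=x^k-s^k$, expand the squares, and then add $2c\kappa\alpha_k(t_k-r_k)\ge0$:
$$\begin{aligned}\|x^{k+1}-z\|^2-\|x^k-z\|^2&\le-2\langle s^k,x^k-z\rangle+2\|s^k\|t_k-t_k^2\\&\le-2\xi_k+2g_kt_k-t_k^2\\&\le-2\xi_k+g_k^2\;=\;-2\,\mathbb E_k\xi_k+\zeta_kN_k,\end{aligned}\tag{10}$$
where
$$\zeta_k:=\frac{2(\mathbb E_k\xi_k-\xi_k)}{N_k}+\frac{g_k^2}{N_k}.$$
Assumptions 2 and 4 give $\mathbb E_kg_k^2\le O(\alpha_k^2)N_k$. Since $|\xi_k|\le g_k\|x^k-z\|$, they also give $\mathbb E_k\xi_k^2\le O(\alpha_k^2)N_k^2$. As $\sum_k\alpha_k^2<\infty$, the sequence $\{\zeta_k\}$ is negligible.

It remains to bound $\mathbb E_k\xi_k$. By Assumption 4, $\alpha_{k,i}=\alpha_k+o(a_k)$ and $\alpha_{k,i}\epsilon_{k,i}=a_k+o(a_k)$. By Assumption 2, $\|T(x^k)\|^2\le KN_k$. Hence $\mathbb E_ks^k$ is within $o(a_k)\sqrt{N_k}$ of $\alpha_k(T(x^k)+\epsilon_kx^k)$. Together with Assumption 3, this gives
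$$\mathbb E_k\xi_k\ge\alpha_k\Big[\langle T(x^k)+\epsilon_kx^k,x^k-z\rangle+c\,\mathrm d(x^k)\Big]-o(a_k)N_k.$$
By monotonicity we may replace $T(x^k)$ with $T(z)$ here. Substituting in (10) proves (9). □

### 2.4 Convergence analysis

**Theorem 1.** *Let Assumptions 1–4 hold and let $\sum_ka_k=\infty$. Then the sequence generated by Algorithm 1 converges a.s. to the least-norm solution of $\mathrm{VI}(T,X)$. In particular, both assertions of [10, Theorem 6] hold.*

*Proof.* Note that $a_k\to0$, and that $a_k>0$ for all $k$ because $\{\epsilon_k\}$ is nonincreasing and $\sum_ka_k=\infty$. Let $x^*$ be a point of least norm in the closed set $X^*$. Fix $\lambda>0$ and write $z=z_\lambda$.

By (5) and the variational inequalities solved by $x^*$ and $z$, for every $x\in\mathbb R^n$,
$$\begin{aligned}\langle T(x^*),x-x^*\rangle+\|T(x^*)\|\,\mathrm d(x)&\ge0,\\\langle T(z),x-z\rangle+\|T(z)+\lambda z\|\,\mathrm d(x)&\ge-\lambda\langle z,x-z\rangle.\end{aligned}$$
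Apply Lemma 2 at $x^*$ with $c=\|T(x^*)\|$, and at $z$ with $c=\|T(z)+\lambda z\|$. We obtain negligible sequences $\{\zeta'_k\}$ and $\{\zeta''_k\}$ such that
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2a_k\langle x^k,x^k-x^*\rangle+\big(\zeta_k'+o(a_k)\big)N_k,\tag{11}$$
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\lambda\alpha_k\langle z,x^k-z\rangle+\big(\zeta_k''+O(a_k)\big)N_k.\tag{12}$$
In (12), the term $-2a_k\langle x^k,x^k-z\rangle$ has been absorbed in $O(a_k)N_k$.

Define $V_k$ by (2). The ratio $N_k/V_k$ is $\mathcal F_k$-measurable and at most $2+2\|x^*\|^2$, so the sequence
$$\zeta_k:=\Big(\zeta_k'+\frac{\epsilon_k}{\lambda}\zeta_k''\Big)\frac{N_k}{V_k}$$
is negligible. Multiply (12) by $\epsilon_k/\lambda$ and add it to (11). Since $\epsilon_{k+1}\le\epsilon_k$ and $\epsilon_kO(a_k)=o(a_k)$, we get
$$V_{k+1}\le\big(1+o(a_k)+\zeta_k\big)V_k-a_k\Big[2\langle x^k,x^k-x^*\rangle-2\langle z,x^k-z\rangle\Big].$$
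As soon as $\epsilon_k\le\lambda$, identity (3) shows that the bracket is at least $V_k-b$, where $b=1+\|x^*\|^2-\|z\|^2$. Lemma 1 therefore applies on almost every sample path. It gives $\limsup_kV_k\le b$, and so
$$\limsup_{k\to\infty}\|x^k-x^*\|^2\le\|x^*\|^2-\|z_\lambda\|^2\qquad\text{a.s.}\tag{13}$$

In particular, $\|z_\lambda\|\le\|x^*\|$ for every $\lambda>0$. We can thus choose $\lambda_j\to0$ such that $z_{\lambda_j}$ converges to some $\bar z\in X$. Passing to the limit in $\langle T(z_{\lambda_j})+\lambda_jz_{\lambda_j},x-z_{\lambda_j}\rangle\ge0$, for each $x\in X$, shows that $\bar z\in X^*$. Hence $\|\bar z\|\ge\|x^*\|$. Applying (13) to the countably many $\lambda_j$, we conclude that $x^k\to x^*$ a.s. This also shows that the point of least norm is unique.

The last statement of the theorem follows from Proposition 1. □

**Remark 1.** None of the four conditions in (8) is assumed in Theorem 1. The second is the coordination condition added in [10] because of the approximate projections, and the last two express slow variation. For example, Theorem 1 covers
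$$\alpha_{k,i}=(k+C_i)^{-\sigma},\qquad\epsilon_{k,i}=(k+D_i)^{-\nu},$$
whenever $C_i,D_i>0$, $\sigma>1/2$, $\nu>0$ and $\sigma+\nu\le1$. The case $\sigma+\nu=1$ is excluded by (8), because there $\liminf_kh_k/a_k\ge\nu$.

## 3 The projection method with approximate projections

### 3.1 Statement of the algorithm

Let $X=\bigcap_{j\in J}X_j$ be a finite intersection of closed convex sets.

**Algorithm 2** ([10, Algorithm 1]). Run Algorithm 1 with one block and $\epsilon_k\equiv0$, that is,
$$x^{k+1}=\Pi_{X_{\omega_k}}\big(x^k-\alpha_kF(v^k,x^k)\big).$$

### 3.2 Discussion of the assumptions

**Assumption 5.** *$\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and the problem is weakly sharp: for some $\rho>0$,*
$$\langle T(z),x-z\rangle\ge\rho\,\mathrm d(x,X^*)\qquad\text{for all }z\in X^*,\ x\in X.$$

In [10, Theorem 4] it is shown that a.s. $\{x^k\}$ is bounded and $\mathrm d(x^k,X^*)\to0$. The hypotheses there are Assumption 5 and (H1)–(H3), except that the bound $B$ is constant and is imposed only on $X^*$. The proof of Proposition 1 uses this bound at a single point of $X^*$, so Assumptions 1–3 hold again. Assumption 4 now reduces to $\sum_k\alpha_k^2<\infty$. Thus Lemma 2 applies, with $a_k=0$.

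### 3.3 Convergence analysis

**Theorem 2.** *Under Assumptions 1–3 and 5, the sequence generated by Algorithm 2 converges a.s. to a random point of $X^*$. In particular, [10, Theorem 4] holds.*

*Proof.* Fix $z\in X^*$ and let $c=\|T(z)\|+\rho$. As in [10], inequality (5), weak sharpness and the triangle inequality give
$$\langle T(z),x-z\rangle+c\,\mathrm d(x)\ge\rho\,\mathrm d(\Pi(x),X^*)+\rho\,\mathrm d(x)\ge\rho\,\mathrm d(x,X^*)\qquad(x\in\mathbb R^n).$$
Put $U_k=1+\|x^k-z\|^2$. Since $N_k/U_k$ is bounded by a constant, Lemma 2 provides a negligible sequence $\{\zeta_k\}$ with
$$U_{k+1}\le(1+\zeta_k)U_k-2\rho\alpha_k\,\mathrm d(x^k,X^*).$$
With $R_k=\sum_{j\ge k}\zeta_j$, which tends to zero a.s., it follows that
$$e^{R_{k+1}}U_{k+1}\le e^{R_k}U_k-2\rho\,e^{R_{k+1}}\alpha_k\,\mathrm d(x^k,X^*).$$
Hence, a.s., $\|x^k-z\|$ converges and $\sum_k\alpha_k\mathrm d(x^k,X^*)<\infty$.

Almost surely this holds simultaneously for all $z$ in a countable dense subset $S$ of $X^*$. On such a sample path $\{x^k\}$ is bounded, and $\liminf_k\mathrm d(x^k,X^*)=0$ because $\sum_k\alpha_k=\infty$. So $\{x^k\}$ has a cluster point $\bar x\in X^*$. For every $z\in S$,
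$$\limsup_k\|x^k-\bar x\|\le\lim_k\|x^k-z\|+\|z-\bar x\|=2\|z-\bar x\|.$$
Since $S$ is dense in $X^*$, we conclude that $x^k\to\bar x$. □

The last step is the usual separability argument for stochastic quasi-Fejér sequences [2, 5]. Cui and Shanbhag [7] prove convergence of the whole sequence for related random projection schemes under weak sharpness.
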